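# Nearly Tight Sensing-Range Bounds for Speed-Only Deconfliction at Congested Crossings

Claude

*Autonomous unpublished manuscript*

**Short title:** Sensing range for speed-only deconfliction

**Two agents that may change speed by a fraction ε can pass one another after reacting over order 1/ε safety distances. We show that a crowd can need almost the square of this distance. Consider two perpendicular one-way roads, with one agent per lane and nominal speeds within a factor of two, and controllers that keep nominal motion until agents of the two roads sense each other. For small ε, a sensing radius that serves every population must be at least of order ε⁻²/log³(1/ε), even with centralized control after detection. Order ε⁻² suffices without communication. This holds deterministically given a shared clock and coordinate frame, and with high probability without them for populations subexponential in 1/ε. If only acceleration is limited and the stopping distance D is large, the necessary radius is of order D^(2/3) up to one logarithm; the upper bound uses the shared clock and frame. On curved paths of bounded density that meet pairwise in at most one bounded stretch, the worst-case reaction distance for N agents has exact order min{N, 1/ε}/ε.**

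**One-sentence summary:** At a congested crossing, halving the permitted speed change can nearly quadruple the sensing range that an event-based controller needs.

## Introduction

An agent that must stay on its path can avoid a collision only by arriving earlier or later. Changing an arrival time takes distance, and a gentler change takes more. The range at which agents notice one another therefore limits how smoothly they can pass.

Sinhmar, Srivastava, and Leonard (1) recently proposed neuromorphic decision dynamics (NDD), a decentralized controller of this kind. Under bounded local congestion and a list of design conditions, they certify a sensing radius that does not depend on the population. The certificate is assembled pair by pair (their Proposition S4). It reserves at least a full stopping distance. It also reserves a distance inversely proportional to the fractional-speed difference of the pair, so that more sensing range buys smaller speed changes.

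In a crowd, however, an agent that shifts its schedule to avoid one neighbor may move into conflict with another. When two roads carry agents of equal speed, this causes little trouble, because the roads can alternate in a fixed rhythm (2, 3). NDD allows unequal speeds, and then that rhythm fails.

This raises the question studied here: *How far can the sensing radius be reduced by any controller that must serve populations of every size?*

We answer it up to logarithmic factors for two perpendicular roads with one agent per lane, for controllers that wait until crossing traffic is sensed. The inverse law for a pair becomes an inverse-square law. The stopping-distance reserve, in contrast, is more than is needed. Given a shared clock and frame it can be reduced to its two-thirds power, and to no smaller power. For curved paths that meet transversally, we determine the required reaction distance up to constant factors.

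## Results

Lengths are measured in units of the safety distance, and nominal speeds lie in $[1/2,1]$. The letters $c,C$ denote positive absolute constants, and $0<\varepsilon\le1/2$.

### Speed-only deconfliction and event-based control

A motion is *safe* if all agents stay at least distance 1 apart. It is *$\varepsilon$-gentle* if every speed satisfies $|v_i-v_i^{\rm nom}|\le\varepsilon v_i^{\rm nom}$ at all times. Gentle motions are automatically live, because no agent slows below speed $1/4$.

In a *two-road crossing*, each agent travels east or north on its own straight lane, and parallel lanes are at least 1 apart.

A controller is *event-based with radius $R$* if all agents keep their nominal schedules until some eastbound and some northbound agent first come within distance $R$. After that instant it may use any information and any amount of communication. NDD forms its evidence from the crossing point of two headings. When parallel pairs, which have no such point, are ignored, it is event-based in this sense.

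### Sensing range at a two-road crossing

**Theorem 1. Inverse-square law for gentle deconfliction.** *There are absolute constants $c,C,n_0$ for which the following hold.*

1. *Necessary range: If $n_0\le n\le1/(128\varepsilon)$, there is a two-road crossing with $n$ agents per road on which every safe, $\varepsilon$-gentle, event-based controller has*
$$R\ge\frac{c\,n}{\varepsilon\log^3n}.$$
*Its nominal speeds are all within $1/\log^2n$ of 1, and each agent is in nominal conflict with at most $C\log^2n$ others. In particular, for small $\varepsilon$, a radius that serves all populations is at least $c\,\varepsilon^{-2}/\log^3(1/\varepsilon)$.*

2. *Sufficient range with a shared clock: Given a shared clock and coordinate frame, a deterministic, communication-free, event-based controller with $R\le C\varepsilon^{-2}$ is safe and $\varepsilon$-gentle on every two-road crossing.*

3. *Sufficient range from local observations: There is an $\varepsilon$-gentle, event-based controller with $R\le C\varepsilon^{-2}$ in which each agent uses only its own motion, a private timer, private random bits, and relative positions and velocities within distance $R$. On every two-road crossing with $N$ agents, it is safe with probability at least $1-N^2\,2^{-1/\varepsilon}$.*

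Part 1 does not contradict (1), whose constants may depend on a bound $M_{\max}$ on the number of sensed neighbors. It shows that, for gentle motion, this dependence must be nearly linear until $M_{\max}$ reaches order $1/\varepsilon$.

The next theorem drops the restriction on speeds. Agents may brake or accelerate by any amount, at a bounded rate.

**Theorem 2. Two-thirds law under bounded acceleration.** *Suppose $|\dot v_i|\le1/(2D)$, so that $D$ is the stopping distance from unit speed, and let $D$ be sufficiently large.*

1. *Necessary range: On some two-road crossing, every safe event-based controller has $R\ge cD^{2/3}/\log D$.*

2. *Sufficient range: Given a shared clock and coordinate frame, a deterministic, communication-free, event-based controller with $R\le CD^{2/3}$ is safe on every two-road crossing and keeps all speeds at least $1/4$.*

The optimal radius thus lies strictly between the order $D^{1/2}$ that a single pair needs and the order $D$ that a stopping reserve requires.

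### Reaction distance on general paths

Curved paths may run side by side long before they cross, so here we measure the reaction distance along the path. A motion has *lead $L$* if each agent keeps its nominal schedule until it is within path length $L$ of its first contested point.

A path system is *$\kappa$-transversal* if every closed disk of radius 2 meets at most $\kappa$ paths, and each path comes closer than 1 to any given other path only within one stretch of length at most $\kappa$. Straight lines that are pairwise either parallel and at least 1 apart, or cross at angles in $[\alpha,\pi-\alpha]$, are $O(1/\alpha)$-transversal.

**Theorem 3. Exact order of the lead.** *Fix an integer $\kappa\ge4$. Let $L^*(\varepsilon,N)$ be the infimum of leads for which every $\kappa$-transversal scenario with at most $N$ agents has a safe $\varepsilon$-gentle motion. For $N\ge2$ and $\varepsilon\le1/256$,*
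$$c\,\frac{\min\{N,1/\varepsilon\}}{\varepsilon}\le L^*(\varepsilon,N)\le C_\kappa\,\frac{\min\{N,1/\varepsilon\}}{\varepsilon}.$$
*A deterministic local planner attains lead $C_\kappa\varepsilon^{-2}$ and keeps every agent within time $C_\kappa/\varepsilon$ of its schedule. Each agent needs a shared clock and frame, and the identifiers and nominal plans of agents within distance $C_\kappa\varepsilon^{-2}$.*

The proofs are given in Supplementary Secs. S2 to S5.

**Roadmap of the mechanisms behind the bounds.**

*Frozen schedules:* Over a small multiple of the distance $1/\varepsilon$, a gentle agent cannot change its lateness appreciably. It must cross that many lanes with essentially one value of lateness.

*Unavoidable clashes:* We draw lanes, speeds, and arrival times at random. A Fourier estimate shows that every rule assigning a small lateness to these data leaves many clashes. A compression argument transfers this to the finite sample, where each agent's choice may depend on all the others. Some agent must then be nearly $n$ time units off schedule, which takes distance nearly $n/\varepsilon$.

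*A rhythm for unequal speeds:* After speeds are rounded to multiples of $1/k$, a position shift of order $k$ separates the two roads. The maneuver takes time $k^2$, speed change $O(1/k)$, and acceleration $O(1/k^3)$. This gives both exponents.

*Many corridors:* On general paths, an agent has many disjoint ways through the other traffic unless that traffic forms one of a limited number of obstructing patterns. Each agent chooses its way so as not to complete a pattern for a neighbor.

## Discussion

The hard crossing looks easy by the usual measures. All angles are right angles, the speeds are nearly equal, and the nominal conflict graph is bipartite with polylogarithmic degree. No exact tie or symmetry is involved, since a random sample works with probability tending to one. The difficulty comes from pairs that are sensed but not yet in conflict. Hence no radius equal to $1/\varepsilon$ times a polynomial in the number of nominal conflicts per agent can be valid for gentle event-based control.

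### Related work

**Decision Dynamics and Intersecting Flows.** The model and the trade-off between range and speed come from (1), which gives sufficient conditions for one controller. Mao, Feron, and Bilimoria (4) and Hand, Mao, and Feron (5) bound lateral maneuvers in intersecting aircraft flows of equal speed. Dasler and Mount (2) prove that scheduling on perpendicular lanes is NP-complete, and they analyze a parity rule in a discrete model. Rhythmic control (3) also interleaves traffic periodically. Our slot rule extends that idea to unequal cruise speeds. We know of no earlier bound showing that a crowd forces a larger power of $1/\varepsilon$ or $D$ than a pair.

**Scheduling on Fixed Paths.** Random delays on fixed routes go back to Leighton, Maggs, and Rao (6), whose packets can wait in queues. Busch and coauthors (7) study routing with no waiting en route. Pairwise-conflicting routes are a standard obstruction there, and the short lower bound in Theorem 3 is of that kind. Our count of obstructing patterns adapts path counting from Lipschitz percolation (8). The order of local decisions follows Fischer and Ghaffari (9).

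**Incidences and Containers.** Comparing incidence counts at two scales is the high–low method of Roth (10) and Guth, Solomon, and Wang (11), developed for lower bounds by Cohen, Pohoata, and Zakharov (12). Our compression step is a weighted form of the Kleitman–Winston container argument (13). Blais and Seth (14) used containers to show that random samples inherit non-colorability. We prove the versions we need.

### Importance and future directions

The bounds give a benchmark for the sensing range of speed-only controllers. Two questions remain open: the correct logarithmic factors on straight roads, and whether a deterministic controller using only local observations attains radius $O(\varepsilon^{-2})$.

### Limitations

The results are asymptotic and worst-case, and the constants are very large except in the slot rule. We exclude merging and same-lane following. The upper bounds assume exact sensing and tracking, and those of Theorem 1(3) and Theorem 3 use piecewise constant speeds. The lower bounds on $R$ do not cover controllers that rearrange a road before any crossing traffic has been sensed.

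## Materials and Methods

### Formulation of speed-only deconfliction

There are finitely many agents. Agent $i$ has a $C^1$ path $\gamma_i:\mathbb R\to\mathbb R^2$, parameterized by arc length, and a nominal schedule $s_i^0+v_i^{\rm nom}t$. Its motion is a locally Lipschitz function $s_i(t)$. Its *lateness* $\delta_i(s)$ is the actual time of arrival at $s$ minus the nominal time.

Its contested points with agent $j$ form the set
$$C_{ij}=\{s:\operatorname{dist}(\gamma_i(s),\gamma_j)<1\}.$$
The second transversality condition is $\operatorname{diam}C_{ij}\le\kappa$. Two agents are in *nominal conflict* if their nominal schedules put them in $C_{ij}$ and $C_{ji}$ simultaneously.

### The random crossing

Let $B=n/(2\cdot10^5\log^2n)$. A *type* is a point of $[0,1]^2\times[0,2B]$.

- An eastbound agent of type $z=(p_1,p_2,a)$ uses the lane $y=2np_1$. It is due at $(x,y)$ at time $x+y+a+Bp_2x/(2n)$.
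- A northbound agent of type $z'=(q_1,q_2,b)$ uses the lane $x=2nq_1$. It is due at $(x,y)$ at time $x+y+b+Bq_2y/(2n)$.

At the common point of the two lanes, their due times differ by
$$G(z,z')=a-b+B(p_2q_1-p_1q_2).\tag{1}$$

Let $\mu_i$ be uniform on $[(i-1)/n,(i-\frac12)/n]\times[0,1]\times[0,2B]$. Draw $z_i$ and $z_i'$ from $\mu_i$ for $i=1,\dots,n$, all independently. Parallel lanes are then at least 1 apart, and speeds are within $1/\log^2n$ of 1. Under the average $\mu=\frac1n\sum_i\mu_i$, the point $p=(p_1,p_2)$ has density at most 2, and $a$ is uniform and independent of $p$.

### The slot rule

Fix an even integer $k\ge32$. Let $v,v'\in[1/2,1]$ be multiples of $1/k$, and let $l,l'\in\mathbb Z$. The *slots* of the eastbound lane $y$ and the northbound lane $x$ are the trajectories
$$X(t)=9kl+\xi+vt,\qquad Y(t)=9kl'+\zeta+v't,\tag{2}$$
where $\xi,\zeta\in[-6,6)$ are determined by
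$$vy+\tfrac34\xi\in9\mathbb Z,\qquad v'x+\tfrac34\zeta\in\tfrac92+9\mathbb Z.\tag{3}$$

Let $t_0$ be the time when an agent first senses an agent of the other road. It selects the slot speed nearest its nominal speed, and then the nearest slot of that speed. Let $E(t)$ be the slot position minus the nominal position. During $[t_0,t_0+k^2]$, the agent adds
$$\varphi\big((t-t_0)/k^2\big)E(t),\qquad\varphi(u)=3u^2-2u^3,$$
to its nominal position. Afterward it follows the slot.

# Supplementary Materials

## Supplementary Text

### S1. Basic timing estimates and outline

- **Section S2** proves the lower bounds in Theorems 1 and 2.
- **Section S3** analyzes the slot rule.
- **Section S4** proves Theorem 3.
- **Section S5** gives the controller that needs no shared clock.

**Lemma S1 (Lateness changes slowly).** *In an $\varepsilon$-gentle motion, each $\delta_i$ is $4\varepsilon$-Lipschitz in arc length. If two agents pass the same point at most $1/2$ time unit apart, the motion is unsafe.*

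*Proof.* Speeds lie in $[1/4,3/2]$. Hence $|\delta_i'|=|1/v_i-1/v_i^{\rm nom}|\le\varepsilon/v_i\le4\varepsilon$. When the earlier agent is at the common point, the later one is within $3/4$ of it. □

### S2. Unequal speeds force large schedule changes

For an integer $H\ge2$, let $\mathcal H=\frac1{16}\mathbb Z\cap[-H,H]$ be the allowed values of lateness. An eastbound pair $(z,h)$ *clashes* with a northbound pair $(z',h')$ if
$$|G(z,z')+h-h'|\le\tfrac14 .$$

#### S2.1 Every rule for choosing lateness leaves many clashes

A *mixed assignment* measurably gives each type a probability distribution on $\mathcal H$, except on a set of types of $\mu$-measure at most $1/16$. Together with $\mu$, it defines a measure $\nu$ on pairs $(z,h)$ that gives no mass to the exceptional types.

**Lemma S2 (Clashes have measure of order $1/B$).** *There is an absolute $c_0\in(0,1/4)$ such that, if $H\log H\le c_0B$, then any two mixed assignments satisfy*
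$$(\nu\otimes\nu')\{\text{clashes}\}\ge\frac1{768B}.$$

*Proof.* Let $K_r(t)=r^{-1}(1-|t|/r)_+$. Its Fourier transform is $\widehat K_r(\lambda)=\big(\sin(\pi r\lambda)/(\pi r\lambda)\big)^2$. Define
$$I(r)=\iint K_r(G+h-h')\,d\nu\,d\nu'.$$

*Coarse scale.* The density of $a-b$ is at least $1/(8B)$ on $[-3B/2,3B/2]$. Since $H\le B/2$ and $|p_2q_1-p_1q_2|\le1$, the set $\{|G|\le H\}$ has $\mu\otimes\mu$-measure at least $H/(4B)$.

With either type fixed, the section of this set has measure at most $H/B$. Removing both exceptional sets therefore leaves measure at least $H/(8B)$. On what remains, $K_{6H}(G+h-h')\ge1/(12H)$. Thus
$$I(6H)\ge\frac1{96B}.\tag{S1}$$

*Oscillation.* Write the image of $\nu$ under $(z,h)\mapsto(p,a+h)$ as $\nu_p(ds)\,dp$. The description of $\mu$ and the bound $|h|\le H$ give, for every interval $J$,
$$\nu_p(\mathbb R)\le2,\qquad\nu_p(J)\le\frac{|J|+2H}{B}.\tag{S2}$$
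Set $f_\lambda(p)=\int e^{2\pi i\lambda s}\nu_p(ds)$, extended by zero outside $[0,1]^2$. Define $g_\lambda(q)$ from $\nu'$ in the same way. By Equation (1),
$$F(\lambda):=\iint e^{2\pi i\lambda(G+h-h')}d\nu\,d\nu'=\iint f_\lambda(p)\overline{g_\lambda(q)}\,e^{2\pi i\lambda B(p_2q_1-p_1q_2)}dp\,dq.$$
The integral in $p$ is the planar Fourier transform of $f_\lambda$, evaluated at a rotation of $\lambda Bq$. Cauchy–Schwarz and Plancherel give
$$|F(\lambda)|\le\frac{\|f_\lambda\|_2\|g_\lambda\|_2}{|\lambda|B}.\tag{S3}$$

*Energy.* Let $\Lambda\ge1/H$ and $r=1/(2\Lambda)$. Then $\widehat K_r\ge0$ everywhere, $\widehat K_r\ge1/3$ on $[-\Lambda,\Lambda]$, and $2r\le H$. By (S2),
$$\int_{-\Lambda}^{\Lambda}|f_\lambda(p)|^2d\lambda\le3\iint K_r(s-s')\,\nu_p(ds)\nu_p(ds')\le3\cdot2\Lambda\cdot2\cdot\frac{3H}{B}.$$
The same bound holds for $g_\lambda$. Integrating over the unit square and applying Cauchy–Schwarz yields
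$$\int_{-\Lambda}^{\Lambda}\|f_\lambda\|_2\|g_\lambda\|_2\,d\lambda\le\frac{36\Lambda H}{B}.\tag{S4}$$

*Comparison of scales.* Fourier inversion gives $I(1/4)-I(6H)=\int\chi F\,d\lambda$, where
$$\chi=\widehat K_{1/4}-\widehat K_{6H},\qquad|\chi(\lambda)|\le C\min\{H|\lambda|,1,\lambda^{-2}\}.$$
Put $\Lambda_j=2^j/H$. Split the integral into $|\lambda|\le\Lambda_0$ and the shells $\Lambda_{j-1}<|\lambda|\le\Lambda_j$. On part $j\ge0$, we have $|\chi(\lambda)/\lambda|\le C\Lambda_j^{-1}\min\{1,\Lambda_j^{-2}\}$. Equations (S3) and (S4) give
$$|I(1/4)-I(6H)|\le\frac{CH}{B^2}\sum_{j\ge0}\min\{1,\Lambda_j^{-2}\}\le\frac{C'H\log H}{B^2}.$$
For small $c_0$, (S1) now implies $I(1/4)\ge1/(192B)$. The kernel $K_{1/4}$ is at most 4 and vanishes off clashes, which proves the claim. □

#### S2.2 A finite sample inherits the obstruction

**Proposition S1 (No clash-free assignment exists).** *Let $H=\lfloor c_0B/\log n\rfloor$, which has order $n/\log^3n$. With probability tending to one as $n\to\infty$, every assignment of values in $\mathcal H$ to the agents of the random crossing contains a clash, and each agent has at most $C\log^2n$ nominal conflicts.*

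*Proof.* Take $n$ large. Then Lemma S2 applies and $|\mathcal H|\le n$. Put $\theta=1/(1000B)$.

*Each finite set of choices excludes many types.* Let $S$ be a finite set of eastbound pairs $(z,h)$. For every northbound type, define
$$A_S(z')=\{h'\in\mathcal H:(z',h')\text{ clashes with no member of }S\}.$$
Let $Y_S$ be the set of types with $A_S(z')=\varnothing$. Let $\nu'_S$ be the measure that draws $z'$ from $\mu$ restricted to the complement of $Y_S$, and then draws $h'$ uniformly from $A_S(z')$.

Call $(z,h)$ *heavy* if the pairs clashing with it have $\nu'_S$-measure at least $\theta$. Let $X_S$ be the set of types $z$ for which every $(z,h)$ is heavy. Then
$$\max\{\mu(X_S),\mu(Y_S)\}>\tfrac1{16}.\tag{S5}$$
Otherwise, give each $z\notin X_S$ its least nonheavy value. This rule and $\nu'_S$ would be mixed assignments with clash measure at most $\theta$, contrary to Lemma S2.

*A solution yields a small set $S$.* Suppose the sample has a clash-free assignment $(h_i),(h'_j)$. Start with $S=\varnothing$. While some $(z_i,h_i)$ is heavy for the current $S$, add it to $S$. Members of $S$ are never heavy, so no pair is added twice.

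Consider
$$\Psi(S)=\int\sum_{r=1}^{|A_S(z')|}\frac1r\;\mu(dz').$$
Deleting a fraction $\phi$ of a list lowers its harmonic sum by at least $\phi$. Each addition therefore lowers $\Psi$ by at least $\theta$. Since $0\le\Psi\le2\log n$, the process ends with
$$|S|\le s:=\frac{2\log n}{\theta}=\frac{n}{100\log n}.$$
At the end no $z_i$ lies in $X_S$, because $(z_i,h_i)$ is not heavy. No $z'_j$ lies in $Y_S$, because $h'_j\in A_S(z'_j)$.

*Union bound.* There are at most $(n^2+1)^s$ choices of the indices and lateness values in $S$. Fix one, and condition on the types with those indices. This determines $X_S$ and $Y_S$.

The other types remain independent, and $\sum_i\mu_i=n\mu$. By (S5) and $1-x\le e^{-x}$, the probability that they all avoid their respective sets is at most $e^{s-n/16}$. A clash-free assignment therefore exists with probability at most
$$(n^2+1)^se^{s-n/16}\le n^{3s}e^{-n/16}=e^{(0.03-0.0625)n}\to0.$$

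*Nominal conflicts.* A nominal conflict requires $|G|\le4$. Given one agent's type, these events are independent over the other road, each with probability at most $4/B$. By the Chernoff bound, at least $24n/B$ of them occur with probability at most $2^{-24n/B}$. Since $n/B=2\cdot10^5\log^2n$, a union bound over the agents finishes the proof. □

For each large $n$, fix a crossing with these properties.

**Corollary S1 (The response must start early).** *Let $n\le1/(128\varepsilon)$ and $T\ge0$. Suppose every agent keeps its schedule until time $-T$ and moves $\varepsilon$-gently until it leaves $[0,2n]^2$. If the motion is safe, then $4\varepsilon T+1>H$.*

*Proof.* All due times in the square lie in $[0,5n]$. At time $-T$, each agent is therefore at most $T+5n$ from its exit. By Lemma S1, its lateness in the square has magnitude at most $4\varepsilon(T+5n)\le4\varepsilon T+1$, and varies there by at most $8\varepsilon n\le1/16$.

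If $4\varepsilon T+1\le H$, each agent's lateness in the square stays within $1/8$ of a single value in $\mathcal H$. Two of these values clash. The corresponding agents pass their common point at most $1/2$ time unit apart, which is unsafe. □

#### S2.3 Proofs of Theorem 1(1) and Theorem 2(1)

At a time $t<0$, an eastbound agent on schedule has $x\le t/2$, while every northbound agent has $x\ge0$. An event-based controller therefore keeps all schedules until time $-2R$. Corollary S1 gives $R>(H-1)/(8\varepsilon)$, which proves Theorem 1(1). Its last assertion follows by taking $n=\lfloor1/(128\varepsilon)\rfloor$.

For Theorem 2(1), fix a small $c_1>0$ and put
$$T=\frac{c_1D^{2/3}}{\log D},\qquad\varepsilon=\frac{2T}{D},\qquad n=\Big\lfloor\frac1{128\varepsilon}\Big\rfloor.$$
Suppose $R\le T/2$. During $[-T,T]$, the acceleration limit keeps each speed within $T/D\le\varepsilon v_i^{\rm nom}$ of nominal. For large $D$, we have $(T+5n)/(1-\varepsilon)\le2T$, so all agents leave the square by time $T$. Corollary S1 applies. However,
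$$4\varepsilon T=8c_1^2\,\frac{D^{1/3}}{\log^2D},\qquad H\ge\frac{c}{c_1}\,\frac{D^{1/3}}{\log^2D}.$$
For small $c_1$ and large $D$, this gives $4\varepsilon T+1\le H$. The motion is therefore unsafe. □

### S3. Rounding restores a rhythm

**Lemma S3 (Slots of different roads stay apart).** *An eastbound slot and a northbound slot are always more than distance 1 apart.*

*Proof.* Consider $Z=v'(X(t)-x)+v(y-Y(t))$. The terms in $t$ cancel, and Equation (2) gives
$$Z=9k(lv'-l'v)+\big(vy+\tfrac34\xi\big)-\big(v'x+\tfrac34\zeta\big)+\big(v'-\tfrac34\big)\xi-\big(v-\tfrac34\big)\zeta.$$
By Equation (3), the first three terms sum to an element of $\frac92+9\mathbb Z$. Each of the last two has magnitude at most $3/2$. Hence $|Z|\ge3/2$. By Cauchy–Schwarz, the distance between $(X(t),y)$ and $(x,Y(t))$ is at least $|Z|/\sqrt2>1$. □

*Proof of Theorem 1(2) and Theorem 2(2).* The choice of slot gives $|E(t_0)|\le9k/2$ and $|E'|\le1/(2k)$. Thus $|E|\le5k$ during the maneuver. Since $|\varphi'|\le3/2$ and $|\varphi''|\le6$,
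$$|v_i-v_i^{\rm nom}|\le8/k,\qquad|\dot v_i|\le32/k^3.$$
Speeds lie in $[1/4,5/4]$, so perpendicular agents approach at a rate below 2.

Take $R=2k^2+1$. When a crossing pair first comes within distance $R$, both agents have begun their maneuvers. Both finish before their distance can fall to 1, and Lemma S3 protects them afterward. Parallel agents are separated by their lanes.

For Theorem 1(2), take the least even $k\ge16/\varepsilon$. For Theorem 2(2), take the least even $k\ge\max\{32,4D^{1/3}\}$. □

### S4. Matching bounds on transversal paths

#### S4.1 Turning lanes give the lower bound

Let $\gamma$ run east along $y=0$ to $(-1/4,0)$, turn through a quarter circle, and run north along $x=0$ from $(0,1/4)$. Put $n=\min\{N,\lfloor1/(128\varepsilon)\rfloor\}\ge2$, and take the paths $\gamma+(4i,4i)$ for $1\le i\le n$. They are 4-transversal, and paths $i<j$ cross at $(4i,4j)$.

Give each agent unit speed and due time $x+y$ on the horizontal part of its path. At every crossing, the due times differ by $1/2-\pi/8<1/8$.

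Let $h_i$ be agent $i$'s lateness at its first contested point. With lead $L$, Lemma S1 gives $|h_i|\le4\varepsilon L$. All its crossings lie within a further path length $4n$, over which lateness changes by at most $1/8$. Safety thus requires $|h_i-h_j|>1/8$ for all $i\ne j$. Therefore $L\ge(n-1)/(64\varepsilon)$, which is the lower bound in Theorem 3.

#### S4.2 Safety reduces to integer constraints

Set $\Delta=8\kappa$ and $\tau=\lceil4\Delta/\varepsilon\rceil$. An integer $\sigma$, called a *tick*, represents nominal time $\sigma\tau$. A *profile* is a 2-Lipschitz function $F_i:\mathbb Z\to\mathbb Z$, extended linearly between integers.

Agent $i$ reaches the point due at time $t$ at the actual time $t+\Delta F_i(t/\tau)$. This motion is $\varepsilon$-gentle because $2\Delta/\tau\le\varepsilon/2$.

For each pair with $C_{ij}\ne\varnothing$, choose one point on each path so that the two points are less than 1 apart. Let $t_{ij},t_{ji}$ be their due times. Let $\sigma_{ij}$ be a nearest integer to $t_{ij}/\tau$. Let $c_{ij}=-c_{ji}$ be a nearest integer to $(t_{ji}-t_{ij})/\Delta$. The pair is safe provided
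$$|F_i(\sigma_{ij})-F_j(\sigma_{ji})-c_{ij}|\ge4.\tag{S6}$$
Indeed, the three roundings cost at most $5/2$, so the agents pass the chosen points at least $3\Delta/2$ apart in time. If the agents were ever closer than 1, each would pass its chosen point within time $4\kappa=\Delta/2$ of that instant, a contradiction.

For fixed $i$, at most $\kappa\tau$ partners share a value of $\sigma_{ij}$. To see this, cover the corresponding part of $\gamma_i$ by $\tau$ unit arcs and apply the disk condition at their midpoints.

Each constraint (S6) forbids seven values. Constant profiles in $\{0,\dots,7N\}$ can therefore be chosen greedily. Each agent ramps from zero to its value over the $7N$ ticks before its first $\sigma_{ij}$. This proves $L^*\le C_\kappa N/\varepsilon$.

#### S4.3 Few patterns can obstruct an agent

Put $m=6\cdot11^{10}\kappa\tau$ and $P=8m$. Let $W$ be an interval of $2P+1$ ticks. Consider *obstacles* $\beta$ located at ticks $\sigma_\beta\in W$, with at most $3\kappa\tau$ per tick. A *placement* gives some of the obstacles a block $J_\beta$ of seven consecutive integers.

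**Lemma S4 (Many disjoint corridors).** *There is a family of at most $(2P+1)(m/2)^m$ patterns, each prescribing the blocks of $m$ distinct obstacles, with the following property. For any placement that realizes no pattern, there are 1-Lipschitz functions $f_1<\dots<f_m$ from $W$ to $\{0,\dots,P\}$ such that $f_r(\sigma_\beta)\notin J_\beta$ for every $r$ and every placed $\beta$.*

*Proof.* Start with $f\equiv0$. In round $r=1,\dots,m$, first add 1 to $f$. Then, while $f(\sigma_\beta)\in J_\beta$ for some placed $\beta$, take the first such $\beta$ in a fixed order and replace $f$ by
$$\max\{f(\sigma),\ \max J_\beta+1-|\sigma-\sigma_\beta|\}.$$
Call the result $f_r$. Since $f$ never decreases, each obstacle is used at most once over all rounds. The functions $f_r$ have all the required properties except possibly $f_m\le P$.

Consider walks in $W\times\mathbb Z_{\ge0}$ that start at height zero and use ten kinds of step:

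- a *rise* $(0,1)$;
- a *slide* $(\pm1,-1)$;
- a *jump* $(0,j)$ with $1\le j\le7$, labeled by an obstacle at the current tick.

Throughout round $r$, each point $(\sigma,f(\sigma))$ ends such a walk with at most $r$ rises. Its labels are distinct obstacles already used, and a jump labeled $\beta$ ends at height $\max J_\beta+1$. This follows by induction. Adding 1 appends a rise. A replacement appends a jump, and then slides, to the walk ending at $(\sigma_\beta,f(\sigma_\beta))$.

If $f_m>8m$ somewhere, the walk to that point has more than $m$ jumps. Stop it after jump $m$. It has climbed at most $8m$ in total, so it has at most $8m$ slides and at most $10m$ steps.

Now take all labeled walks that start at height zero, have at most $10m$ steps, and have exactly $m$ jumps with distinct labels. Each defines a pattern, in which the end height of each jump fixes the block of its label. This family does not depend on the placement. Its size is at most
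$$(2P+1)\,11^{10m}(3\kappa\tau)^m=(2P+1)(m/2)^m.\qquad\square$$

#### S4.4 Local decisions complete the proof of Theorem 3

*Cutting profiles into pieces.* All profiles will satisfy $|F_i|\le P$. Thus (S6) is automatic unless $|c_{ij}|\le2P+3$. Call these remaining pairs *active*.

For each agent $i$ and integer $k$, the *piece* $(i,k)$ has window $W_k=\{\sigma:|\sigma-kP|\le P\}$. We will assign it a 1-Lipschitz function $f_{i,k}:W_k\to\{0,\dots,P\}$. Define
$$\widetilde F_i(\sigma)=\max_{k:\ \sigma\in W_k}\big(f_{i,k}(\sigma)-|\sigma-kP|\big).\tag{S7}$$
A term is nonpositive at the ends of its window and nonnegative at its center. On $[kP,(k+1)P]$, the maximum is therefore attained by term $k$ or term $k+1$. Hence $\widetilde F_i$ is 2-Lipschitz and $|\widetilde F_i|\le P$.

Let $\rho_i(\sigma)=\max_j(P-|\sigma-\sigma_{ij}|)_+$ over the active partners $j$, with $\rho_i=0$ if there are none. Set
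$$F_i=\max\{-\rho_i,\min\{\rho_i,\widetilde F_i\}\}.\tag{S8}$$
This profile equals $\widetilde F_i$ at every active $\sigma_{ij}$. It has lead at most $(P+1)\tau=O_\kappa(\varepsilon^{-2})$ and lateness at most $\Delta P=O_\kappa(1/\varepsilon)$ in magnitude.

Pieces $(i,k)$ and $(j,l)$ are *neighbors* if $\{i,j\}$ is active, $\sigma_{ij}\in W_k$, and $\sigma_{ji}\in W_l$. It suffices that, for all neighbors, their terms in (S7) satisfy (S6).

Each neighbor of a piece is then a single obstacle in the sense of Lemma S4. Its block is a fixed block translated by the neighbor's value at one tick. A tick lies in at most three windows, so there are at most $3\kappa\tau$ obstacles per tick. Pieces without neighbors receive $f=0$, and only finitely many pieces remain.

*Assigning one piece.* Give each pattern of a piece $\alpha$ a weight equal to a product over its $m$ obstacles. The factor is $1/m$ for an unassigned neighbor, 1 for an assigned neighbor whose block matches, and 0 otherwise. Let $\Phi_\alpha$ be the sum of these weights. Initially,
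$$\Phi_\alpha\le(2P+1)2^{-m}.$$

If $\Phi_\alpha<1$, no pattern is realized, and Lemma S4 offers $m$ functions compatible with all assigned neighbors. These functions differ at every tick. At most one of them can therefore match a given pattern of a neighbor $\beta$, so a uniform choice among them does not increase $\Phi_\beta$ in expectation.

Assign to $\alpha$ the first function that minimizes the sum of $\Phi_\beta$ over its neighbors. That sum does not increase, and no other potential changes.

*Ordering the pieces.* Anchor piece $(i,k)$ at the space-time point of agent $i$'s nominal trajectory at time $kP\tau$. Since $\Delta\le\tau/8$, the anchors of neighbors differ by at most $\ell=3P\tau$ in each coordinate.

Tile space-time by half-open cubes of side $2\ell$, and give them eight colors by the parities of their indices. For a cube $Q$, let $Q^+$ be the concentric half-open cube of side $4\ell$. It contains the anchors of all neighbors of pieces anchored in $Q$. The cubes $Q^+$ of one color are disjoint.

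At most $\kappa(4\ell)^2$ paths meet the spatial projection of $Q^+$, and each contributes at most 12 anchors. Thus $Q^+$ contains at most $12\kappa(4\ell)^2\le m^5$ anchors.

Process the colors in turn. Within each cube, assign pieces in order of identifier and then of $k$. While $Q$ is processed, the sum of the potentials in $Q^+$ never increases. During one color, the largest potential therefore grows by a factor of at most $m^5$. At all times,
$$\Phi_\alpha\le m^{40}(2P+1)2^{-m}<1.$$
Every piece can thus be assigned, and the resulting motion is safe.

*Locality.* Decisions in $Q$ involve only pieces anchored in the concentric half-open cube of side $6\ell$. This cube meets no other cube of the same color. By induction on the eight colors, each decision depends only on agents with an anchor within $32\ell$ of the piece's anchor in each coordinate.

Speeds are bounded, and actual positions stay within $\Delta P\le\ell$ of nominal ones. These agents are therefore within distance $O(\ell)=O_\kappa(\varepsilon^{-2})$ of the piece's owner throughout its window. The owner can compute the decision from their plans. This completes the proof of Theorem 3. □

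### S5. Local observations replace the shared clock

*Proof of Theorem 1(3).* A two-road crossing is 10-transversal. Use the corresponding $\Delta,\tau,m,P$, and let $t_{ij},t_{ji}$ refer to the common point of the two lanes. An agent that senses crossing traffic learns which road it is on from the sign of the cross product of the two headings.

*Eastbound agents.* When agent $i$ first senses a northbound agent, it takes a private uniform $U_i\in\{1,\dots,m\}$. It raises its lateness linearly to $\Delta U_i$ over $m$ ticks, which takes time at most $2m\tau$. It is then *settled* and holds its nominal speed. Its settled trajectory, extended to all times, crosses lane $j$ at time $T_{ij}=t_{ij}+\Delta U_i$. We may regard all $U_i$ as drawn in advance.

*Northbound agents.* Agent $j$ counts ticks on its own timer. Put $d_{ij}=\lfloor(T_{ij}-t_{ji})/\Delta\rfloor$. As in Section S4.2, the condition
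$$|F_j(\sigma_{ji})-d_{ij}|\ge4\tag{S9}$$
keeps $j$ at least distance 1 from the settled trajectory of $i$. Call $i$ *active* if $|d_{ij}|\le P+3$. For other agents, (S9) follows from $|F_j|\le P$.

The obstacles of piece $(j,k)$ are the eastbound agents with $\sigma_{ji}\in W_k$. Place only the active ones, with the blocks that (S9) forbids for the piece's term in (S7). Agent $j$ uses the function $f_1$ constructed in Lemma S4, or zero if $f_1$ exceeds $P$. It forms its profile by (S7) and (S8). The motion is gentle in either case.

*Failure probability.* The block of agent $i$ is a fixed block translated by $U_i$. A given pattern is therefore realized with probability at most $m^{-m}$. At most $N^2$ pieces have any obstacle. Hence (S9) holds for all pairs except with probability at most
$$N^2(2P+1)2^{-m}\le N^2\,2^{-1/\varepsilon}.$$

*Required observations.* The current speed of $j$ depends only on active agents whose $\sigma_{ji}$ lies within $2P+1$ of its current tick. Such agents are within distance $R_1=CP\tau$ of $j$, because their actual and settled positions differ by at most $\Delta m$.

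Take $R=R_1+6m\tau=O(\varepsilon^{-2})$. Relative speeds are below 3, so every eastbound agent within distance $R_1$ of $j$ has already settled. Agent $j$ can therefore compute $\sigma_{ji}$ and $d_{ij}$ from its own motion and that agent's relative position and velocity. For the same reason, an eastbound agent is on its settled trajectory whenever it is close enough to collide, so (S9) gives safety. Neither road leaves its schedule before sensing the other, so the controller is event-based. □
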